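# Efficient and Agnostic Learnability of Superset Label Learning from Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

In superset label learning from bags, a learner sees groups of $r$ instances, each tagged with the set of labels occurring in it, and must learn to classify single instances. Liu and Dietterich (2014) showed that empirical risk minimization succeeds in the realizable case, under a co-occurrence condition, when instances are independent given their labels. Their analysis gives no efficient algorithm, and it leaves open the agnostic case and label sets that omit true labels. We address all three issues. For every fixed $r$, any class that is efficiently learnable from labeled data by statistical queries is efficiently learnable from bags, even with omitted labels. This includes multiclass linear classifiers with any number of labels and no margin. The exponent of the running time is $O(r)$, which is optimal for statistical query algorithms. In the agnostic case we determine the sample complexity, provided that some hypothesis has a well-conditioned confusion matrix. It scales as $\epsilon^{-2}$, $\epsilon^{-2(r-1)}$ or $\epsilon^{-2r}$, depending on how labels co-occur and whether they may be omitted.

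## 1. Introduction

Training data for a multiclass classifier often arrive in groups. A caption names the people in a photograph without matching names to faces, and a recording is tagged with bird species without matching species to calls. The tag of such a *bag* is a superset of the label of each instance in it. Liu and Dietterich (2014) call this problem SLL-B. They prove that minimizing the *superset error*, the fraction of predictions outside the tag, learns the true classifier from few bags.

A practitioner wants to know whether bags can replace labels. Two things are missing from the known answer. The first is computation: the superset error is nonconvex even for linear classifiers, which are easy to learn from labels. The second is robustness: classes overlap, and annotators overlook labels.

The usual route to efficiency is to undo the mixing of classes by a linear correction. This route can fail on the simplest examples. Suppose that bags mix the classes $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{4,1\}$ in equal parts. No two labels always co-occur, but the four mixtures are linearly dependent, and no combination of them isolates a class.

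The key to our results is information that the superset error discards. A tag says that unlisted labels are absent, and it also says that listed labels are *present*. For any statistic $\phi$, consider the polynomial
$$t\mapsto E\Big[\prod_{i=1}^r\big(t-\phi(X_i)\big)\ \Big|\ \text{the bag lists label }\ell\Big].$$
If instances are independent given their labels, the mean of $\phi$ on class $\ell$ is one of its roots, whatever else the bags contain.

For the realizable case, we turn this observation into a reduction to supervised learning. Each statistic has up to $r$ candidate values, so $q$ adaptive statistics seem to create $r^q$ possibilities. We show how to keep only $r$ of them, run a supervised learner along the survivors, and identify the classes among its outputs. The reduction takes polynomial time for every fixed bag size (Theorem 3.3). It needs no rank condition and no model of the annotator.

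For the agnostic case, we show that bags allow a learner to match the best hypothesis, and we find the optimal rates (Theorem 4.1). Under the co-occurrence condition of Liu and Dietterich, the rate is the supervised one. Under the same condition, one weak classifier suffices to estimate any statistic of the labeled data efficiently (Theorem 4.4).

Finally, we show that statistical query algorithms cannot avoid the dependence on the bag size. They can also suffer a superpolynomial loss from the common practice of splitting bags into independent instances (Theorem 5.1).

## 2. Related Work

Cour, Sapp, and Taskar (2011) and Liu and Dietterich (2014) bound classification error by superset error. Briggs et al. (2012) and Pham et al. (2014) give practical methods for annotating instances in bags, and the latter use the fact that every listed label is present. Cid-Sueiro (2012) and Feng et al. (2020) obtain consistent losses from assumptions on how label sets are generated. Wang, Tsamoura, and Roth (2023) study empirical risk minimization for general bag labels when the instances in a bag are i.i.d.

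The closest statistical work is by Katz-Samuels, Blanchard, and Scott (2019), who recover overlapping classes from samples of unknown mixtures. They assume that no two labels always appear together, and for complete label sets our co-occurrence condition is theirs. They also need a mixing matrix of full column rank, which the four-class example violates, and jointly irreducible classes. The joint distribution within a bag lets us drop the rank condition and replace irreducibility by a quantitative form of linear independence.

The closest algorithmic work is by Blum and Kalai (1998). They reduce binary multi-instance learning to the statistical query (SQ) model of Kearns (1998) when all instances are i.i.d. With arbitrary dependence, even rectangles are as hard to learn as DNF formulas (Auer et al., 1998). Singular mixing is also a known obstacle: three-class linear classifiers are SQ-hard under a known label noise matrix (Diakonikolas et al., 2025). We know of no earlier polynomial-time guarantee for SLL-B with an arbitrary distribution of labels in a bag.

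Several of our tools have precedents. Multiplying factors of which one must vanish is the idea behind the algorithm of Arora and Ge (2011) for structured noise. Vandermeulen and Scott (2019) identify mixtures from groups of observations that share one component. Our computational lower bounds use the correlation method of Feldman et al. (2017), planted parity constraints (Feldman et al., 2018), a hidden plane with rotational symmetry (Diakonikolas et al., 2020), and a duality argument of Austrin and Håstad (2011).

## 3. Learning from Bags in the Realizable Case

Let $\mathcal X$ be the instance space, $\mathcal Y=\{1,\dots,L\}$ the label space, and $r\ge2$ the bag size. A *bag problem* $\mathcal D$ consists of class distributions $P_1,\dots,P_L$ on $\mathcal X$ and a joint distribution of instance labels $Y\in\mathcal Y^r$ and a label set $S$. Write $\Lambda=\{Y_1,\dots,Y_r\}$. The distribution of $(Y,S)$ is arbitrary, except that $S\subseteq\Lambda$. We call the labels *exact* if $S=\Lambda$ always. Throughout, we use the independence assumption of Liu and Dietterich.

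**Assumption 3.1 (Conditional independence)** *Given $(Y,S)$, the instances $X_1,\dots,X_r$ are independent, and $X_i\sim P_{Y_i}$.*

The learner observes independent copies of $(X,S)$. Let $\mathbb I(\cdot)$ be the indicator function, $P_\ell\phi$ the mean of $\phi$ under $P_\ell$, and $\pi_\ell=\frac1r\sum_i Pr(Y_i=\ell)$. The error of a classifier $h$ is
$$Err_{\mathcal D}(h)=\sum_\ell\pi_\ell\,P_\ell(h\ne\ell).$$
For an event $\mathcal E$ determined by $S$, Assumption 3.1 expresses the observable *moments* as
$$M_{\mathcal D}(\mathcal E;\phi_1,\dots,\phi_r):=E\Big[\mathbb I(\mathcal E)\prod_i\phi_i(X_i)\Big]=E\Big[\mathbb I(\mathcal E)\prod_iP_{Y_i}\phi_i\Big].\tag{1}$$
The problem is *realizable* if some classifier $h^\star$ has $P_\ell(C_\ell)=1$ for all $\ell$, where $C_\ell=\{x:h^\star(x)=\ell\}$.

### 3.1. The no co-occurring cycle condition

Define
$$a(\ell,j)=Pr(\ell\in S,\ j\notin\Lambda),\qquad\alpha=\min_{\ell\ne j}a(\ell,j).$$
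For exact labels, $\alpha>0$ is the condition of Liu and Dietterich. We work with
$$\beta=\min\Big\{\min_\ell Pr(\ell\in S),\ \min_{\sigma\neq\mathrm{id}}\ \max_\ell\ a(\ell,\sigma(\ell))\Big\},\tag{2}$$
where $\sigma$ ranges over permutations of $\mathcal Y$. Clearly $\beta\ge\alpha$.

We call $\beta>0$ the *no co-occurring cycle condition*. It says that every label is sometimes listed, and that there is no cycle of labels in which listing each one guarantees the presence of the next. For exact labels such guarantees are transitive, so the second part says that no two labels occur in exactly the same bags. Unlike $\alpha>0$, it allows one label to imply another. The cycle requirement cannot be removed.

**Proposition 3.2** *Suppose $\sigma\ne\mathrm{id}$ and $a(\ell,\sigma(\ell))=0$ for all $\ell$. Renaming class $\sigma(\ell)$ as $\ell$, for every $\ell$, gives a second bag problem with the same distribution of $(X,S)$. No classifier has error below $1/2$ on every class of both problems.*

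**Proof** If $\ell\in S$ then $\sigma(\ell)\in\Lambda$, so listed labels are still present after renaming. Exactness is also preserved, since $|\Lambda|$ is unchanged. For $\sigma(\ell)\neq\ell$, the two problems require different predictions on $P_{\sigma(\ell)}$. ∎

### 3.2. A reduction to supervised learning

A *statistical query* to $P$ is a function $\phi:\mathcal X\to[-1,1]$. With tolerance $\tau$, it may be answered by any number within $\tau$ of $P\phi$.

An *$(\epsilon',q,\tau)$ pair learner* is given two labels $\ell\ne j$ and makes at most $q$ queries of tolerance $\tau$ to $P_\ell$ and $P_j$. It outputs a set $B$ with $P_\ell(B)\ge1-\epsilon'$ and $P_j(B)\le\epsilon'$. Its running time $T$ also bounds the time to evaluate its queries and its output. Any distribution-free SQ learner for a class containing $h^\star$ gives a pair learner: run it to error $\epsilon'/2$ on the equal mixture of the two labeled classes.

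**Theorem 3.3** *Let $\mathcal D$ be a realizable bag problem with $\beta>0$, let $\epsilon,\delta\in(0,1)$, and put*
$$\epsilon'=\frac{\beta\epsilon}{120\,r^3L^2}.$$
*Suppose we have an $(\epsilon',q,\tau)$ pair learner with $\tau\le\epsilon'$ and running time $T$. Then from*
$$m=q\,\tau^{-O(r)}\log\frac{2q}{\delta}$$
*bags, and in time polynomial in $m$ and $T$, we can find a classifier $h$ with $Err_{\mathcal D}(h)\le\epsilon$ with probability at least $1-\delta$.*

A known lower bound on $\beta$ may be used in place of $\beta$. The pair learner may be randomized, with failure probability at most $\delta/(2L^2)$.

The proof rests on two lemmas. The first handles one query, and the second handles an adaptive sequence.

**Lemma 3.4** *Fix a label $\ell$, a query $\phi$, and $\omega\in(0,1]$. From $O\big(\beta^{-1}(8/\omega)^{2r}\log(r/\delta)\big)$ bags, in time polynomial in that number, we can compute a set $R(\phi)$ of at most $r$ numbers such that, with probability at least $1-\delta$:*

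*(a) some element of $R(\phi)$ is within $\omega$ of $P_\ell\phi$;*

*(b) every element of $R(\phi)$ is at most $\max_jP_j\phi+\omega$.*

**Proof** By (1),
$$F(t):=E\Big[\prod_i\big(t-\phi(X_i)\big)\,\Big|\,\ell\in S\Big]=E\Big[\prod_i\big(t-P_{Y_i}\phi\big)\,\Big|\,\ell\in S\Big].$$
A bag that lists $\ell$ contains $\ell$, so $F(P_\ell\phi)=0$.

Let $\hat F$ be the empirical version of $F$, and let $\xi=\frac13(\omega/4)^r$. The coefficient of $t^k$ in each product is at most $\binom rk$ in absolute value. By the Chernoff and Hoeffding bounds, the stated number of bags estimates it within $\xi2^{-r}\binom rk$ for all $k$. Then $|\hat F-F|\le\xi$ on $[-1,1]$.

Take a grid of mesh $\xi/(r2^r)$ on $[-1,1]$, and accept a grid point $t$ if $|\hat F(t)|\le2\xi$. Let $R(\phi)$ be a maximal set of accepted points at pairwise distances greater than $\omega/2$. Since $\hat F$ is monic of degree $r$, every accepted point is within $\omega/4$ of one of its complex roots. Hence $|R(\phi)|\le r$.

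Since $|F'|\le r2^{r}$ on $[-1,1]$, the grid point nearest to $P_\ell\phi$ is accepted. It is within $\omega/2$ of $R(\phi)$, which gives (a). If $t>\max_jP_j\phi+\omega$, then $F(t)>\omega^r>3\xi$, so $t$ is not accepted. This gives (b). ∎

Every call to Lemma 3.4 will use fresh bags, so its query may depend on the past.

**Lemma 3.5** *Fix a label $\ell$ and a tolerance $\tau$. As queries $\phi_1,\phi_2,\dots$ arrive, we can maintain a list of at most $r$ answer sequences, each extending a sequence of the previous list. Each query costs $r^{O(r)}$ calls to Lemma 3.4 with $\omega=\tau/(8r^4)$. If these calls succeed, one sequence survives throughout and answers every $\phi_k$ within $\tau$ of $P_\ell\phi_k$.*

**Proof** Split $R(\phi_k)$ into clusters by cutting at every gap larger than $8r^3\omega$. The elements within $\omega$ of $P_\ell\phi_k$ lie in a single cluster, which we call *true*. Its diameter is at most $8r^3(r-1)\omega$, so all its elements are within $\tau$ of $P_\ell\phi_k$. A list entry chooses a cluster for each query and answers with the smallest element of that cluster. The *true entry* always chooses the true cluster.

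When a query arrives, extend every entry in every possible way. This gives at most $r^2$ entries. It suffices to show that, among any $r+1$ distinct entries, we can find one that is not true.

Choose a set $J$ of at most $r$ queries on which these entries are pairwise different. To find it, repeatedly add a query that splits a group of entries not yet distinguished. For each $u\in\{0,1,\dots,r^2\}^J$, compute $R(\psi_u)$, where
$$\psi_u=r^{-3}\sum_{k\in J}u_k\phi_k .$$
Call an entry *consistent* if there is a vector $v\in\mathbb R^J$, with each $v_k$ in the cluster that the entry chose, such that $r^{-3}\langle u,v\rangle$ is within $2\omega$ of $R(\psi_u)$ for every $u$. This can be checked by trying at most $r^r$ vectors. The true entry is consistent, as we see by taking each $v_k$ within $\omega$ of $P_\ell\phi_k$.

Suppose all $r+1$ entries are consistent, with vectors $v^0,\dots,v^r$. Any two of them, $v$ and $v'$, differ by more than $8r^3\omega$ in some coordinate $k$. With the other coordinates of $u$ fixed, at most one of the $r^2+1$ values of $u_k$ gives $r^{-3}|\langle u,v-v'\rangle|\le4\omega$. There are $\binom{r+1}2<r^2+1$ pairs. By the union bound, some $u$ makes the $r+1$ numbers $r^{-3}\langle u,v^i\rangle$ pairwise more than $4\omega$ apart. They must then be near distinct elements of $R(\psi_u)$, which is impossible. So some entry is inconsistent, and we delete it. ∎

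**Proof of Theorem 3.3.** Put $\eta=3r^2L\epsilon'=\beta\epsilon/(40rL)$. We describe four steps, assuming that all estimates succeed.

*Step 1: Separating pairs of classes.* For each ordered pair $\ell\ne j$, start a list for $\ell$ and a list for $j$. Keep one copy of the pair learner for each pair of entries, so that there are at most $r^2$ copies. In each round, pass the next query of every copy to the appropriate list. Each new pair of entries then inherits the copy of its ancestors and gives that copy its recorded answer. Stop any copy that exceeds $q$ queries or time $T$.

The copy belonging to the two true entries receives valid answers, which depend only on its queries and on fresh bags. Collecting all outputs gives, for each $\ell$, a family $\mathcal B_\ell$ of at most $r^2L$ sets. For each $j\ne\ell$, it contains a set $B_{\ell j}$ with $P_\ell(B_{\ell j})\ge1-\epsilon'$ and $P_j(B_{\ell j})\le\epsilon'$.

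*Step 2: Forming candidate classes.* Pass the indicators of the sets in $\mathcal B_\ell$ to a new list for $\ell$. For each final entry, intersect the sets whose recorded answer is at least $1-2\epsilon'$. The true entry includes every $B_{\ell j}$, and it includes only sets with $P_\ell(B)\ge1-3\epsilon'$. Its intersection $I_\ell$ therefore satisfies
$$P_\ell(I_\ell)\ge1-\eta,\qquad P_j(I_\ell)\le\eta\quad(j\ne\ell).$$
For each intersection $A$, apply Lemma 3.4 to label $\ell$ and the indicator of $A$, with $\omega=\eta$. Retain $A$ if some output is at least $1-2\eta$. By (a), $I_\ell$ is retained. By (b), every retained $A$ has $P_j(A)\ge1-3\eta$ for some $j$.

*Step 3: Selecting one set per class.* Let $\mu=\sum_j\pi_jP_j$ be the distribution of a random instance of a bag. Then $\mu(C_j)=\pi_j\ge\beta/r$ and $\mu(I_j\triangle C_j)\le\eta$. Pool the retained sets of all labels, and estimate within $\eta$ their $\mu$-masses and those of their pairwise intersections. Say that two sets *overlap* if the estimate for their intersection is at least $\beta/(2r)$. Scan the sets in increasing order of estimated mass, and select a set if it overlaps none selected before.

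Call $A$ *$j$-close* if $\mu(A\triangle C_j)\le9\eta$. Since $19\eta<\beta/(2r)$, two sets that each miss at most $9\eta$ of the mass of $C_j$ overlap. For the same reason, sets close to different classes do not overlap, and no set is close to two classes.

We show by induction that every selected set is close to a class. First note that once $I_j$ has been scanned, a $j$-close set has been selected. This is either $I_j$ or an earlier selected set that overlaps it. Now let $A$ be the next selected set, and take $j$ with $\mu(C_j\setminus A)\le3\eta$. Since $A$ overlaps every $j$-close set, it is scanned no later than $I_j$. Hence $\mu(A)\le\mu(I_j)+2\eta\le\pi_j+3\eta$, and
$$\mu(A\triangle C_j)=\mu(A)-\pi_j+2\mu(C_j\setminus A)\le9\eta.$$
The scan therefore selects exactly one $j$-close set $A_j$ for each $j$, and nothing else. The indices are not yet known to us.

*Step 4: Naming the sets.* A bag meets $A_j\triangle C_j$ with probability at most $9r\eta<\beta/4$. So the probability that a bag lists $\ell$ and has no instance in $A_j$ differs from $a(\ell,j)$ by less than $\beta/4$. Estimate it within $\beta/4$, and join $\ell$ to $A_j$ if the estimate is below $\beta/2$.

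Since $a(\ell,\ell)=0$, this bipartite graph contains the correct perfect matching. By (2) it contains no other. Compute the matching, and let $h(x)$ be the label of any selected set containing $x$, or label 1 if there is none. Then $h$ errs only on $\bigcup_j(A_j\triangle C_j)$, so $Err_{\mathcal D}(h)\le9L\eta\le\epsilon$.

The algorithm makes $qL^2r^{O(r)}$ calls to Lemma 3.4 and $O(r^2L^2)$ further estimates. We divide a failure probability of $\delta/2$ among them, and leave $\delta/2$ for the true copies of the pair learner. Since $1/\tau\ge r^3L^2/(\beta\epsilon)$, the number of bags is as claimed. ∎

**Corollary 3.6** *Let instances have $n$ coordinates of $b$ bits each, and let $h^\star(x)=\arg\max_\ell\langle w_\ell,x\rangle$, with ties broken in a fixed order. If $\beta>0$, a classifier of error at most $\epsilon$ can be learned from bags, with probability $1-\delta$, in time*
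$$\Big(\frac{r\,n\,b\,L}{\beta\epsilon}\Big)^{O(r)}\operatorname{polylog}\frac2\delta .$$

**Proof** Any two classes are separated by a halfspace. Under every distribution on such instances, halfspaces are SQ-learnable to error $\epsilon'/2$ with time and inverse tolerance polynomial in $n$, $b$ and $1/\epsilon'$ (Blum et al., 1998; see also Dunagan & Vempala, 2008). Repeating that learner and testing its outputs by queries gives the required confidence. Now apply Theorem 3.3. ∎

**Remark** The algorithm never assumes that an unlisted label is absent. The annotator may list just one label per bag, chosen by an unknown rule from the labels present, as long as $\beta>0$.

## 4. Learning from Bags in the Agnostic Case

We now let the classes overlap. The goal is to approach the least error in a hypothesis space $\mathcal H$ of Natarajan dimension $d_{\mathcal H}$, under the usual measurability conventions. Minimizing the superset error does not achieve this. With two labels, for example, it ignores the bags that list both, and so it optimizes for the wrong class proportions.

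Some condition on the classes is needed. If $P_1=P_2$, bags with labels $(1,1,2)$ and $(1,2,2)$ look the same, so the more frequent label cannot be found.

### 4.1. The invertible confusion condition

The confusion matrix of $h$ is $U_h(\ell,k)=P_\ell(h=k)$. Call $h$ a *$\kappa$-witness* if $U_h$ is invertible and $\|U_h^{-1}\|\le1/\kappa$, where the norm is the largest absolute row sum. By diagonal dominance, any classifier with accuracy at least $(1+\kappa)/2$ on each class is a $\kappa$-witness.

The *invertible confusion condition* asks that $\mathcal H$ contain a $\kappa$-witness. The learner need not know which hypothesis it is.

**Theorem 4.1** *Fix $r$. Among bag problems for which $\mathcal H$ contains a $\kappa$-witness, consider any one of the following families, with its exponent $p$.*

| Family | $p$ |
|---|---|
| Exact labels, $\alpha\ge\beta_0$ | $1$ |
| Exact labels, $\beta\ge\beta_0$ | $r-1$ |
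| Labels may be omitted, $\beta\ge\beta_0$ | $r$ |

*There is a learner that, with probability at least $1-\delta$, returns $h\in\mathcal H$ with $Err_{\mathcal D}(h)\le\inf_{h'\in\mathcal H}Err_{\mathcal D}(h')+\epsilon$ from*
$$C\left(\frac{d_{\mathcal H}}{\epsilon^2}+\frac{\log(2/\delta)}{\epsilon^{2p}}\right)\tag{3}$$
*bags, where $C$ is polynomial in $L$, $1/\kappa$ and $1/\beta_0$.*

*For each family, (3) is optimal up to a factor depending only on $r$ when $L=2$, $\kappa=1/5$, $\beta_0=1/4$, $\mathcal H$ consists of all classifiers on $d_{\mathcal H}\ge3$ points, and $\epsilon,\delta$ are small.*

In this section, $O(\cdot)$ hides factors that are polynomial in $L$, $1/\kappa$ and $1/\beta_0$ for fixed $r$. There are at most $(L+1)^r$ possible label sets $s$. Call $s$ *frequent* if $Pr(S=s)\ge\beta_0(L+1)^{-r}$. Every label $\ell$ belongs to a frequent set. If $\alpha\ge\beta_0$, that set can be chosen to exclude any given $j\ne\ell$.

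A *test function* of $h$ is a function $g\circ h$ with $g:\mathcal Y\to[-1,1]$. The *dual functions* of a $\kappa$-witness $h_0$ are $f_j=\sum_kU_{h_0}^{-1}(k,j)\,\mathbb I(h_0=k)$. They satisfy
$$P_\ell f_j=\mathbb I(\ell=j),\qquad\sum_jf_j=1,$$
and $\kappa\sum_jc_jf_j$ is a test function of $h_0$ for every $c\in[-1,1]^L$.

The proof uses two lemmas. The first shows that reweighting by the other instances of a bag makes one class dominate. For a bounded function $\phi$, let $\Gamma_s(\phi)$ be the largest value of
$$|M_{\mathcal D}(S=s;\psi,\dots,\psi,\phi,\psi,\dots,\psi)|$$
over the position of $\phi$ and the test functions $\psi$ of $h_0$.

**Lemma 4.2** *(a) $\max_k|P_k\phi|=O(\max_s\Gamma_s(\phi))$.*

*(b) If labels are exact and $s$ is frequent, then $\max_{k\in s}|P_k\phi|=O(\Gamma_s(\phi))$.*

**Proof** For (a), let $\ell$ maximize $|P_\ell\phi|$, and take a frequent $s\ni\ell$. For (b), let $\ell$ maximize it over $s$. In both cases a bag with $S=s$ has $N\ge1$ instances of class $\ell$, and all its labels $k$ satisfy $|P_k\phi|\le|P_\ell\phi|$.

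Put $\lambda=1/(2r)$. Choose $\psi$ with $P_\ell\psi=\kappa\lambda$ and $P_k\psi=\kappa$ for $k\ne\ell$. Sum (1) over the $r$ positions of $\phi$. A bag with $S=s$ contributes
$$\kappa^{r-1}\lambda^{N-1}\Big(N\,P_\ell\phi+\lambda\sum_{i:Y_i\ne\ell}P_{Y_i}\phi\Big).$$
The second term in parentheses is at most $|P_\ell\phi|/2$ in absolute value. So every contribution has the sign of $P_\ell\phi$, and
$$r\,\Gamma_s(\phi)\ge\tfrac12Pr(S=s)(\kappa\lambda)^{r-1}|P_\ell\phi|.\qquad∎$$

The second lemma shows that the observable moments determine the labeled distribution stably.

**Lemma 4.3** *Let $\mathcal D,\mathcal D'$ belong to the same family, with $\kappa$-witnesses $h_0,h_0'\in\mathcal H$. Suppose their moments $M(S=s;\phi_1,\dots,\phi_r)$ differ by at most $\Delta$ whenever each $\phi_i$ is a test function of some member of $\mathcal H$, and by at most $\Delta_0$ whenever each is a test function of $h_0$ or $h_0'$. Then, for every $\ell$ and every test function $\phi$ of a member of $\mathcal H$,*
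$$|P_\ell\phi-P'_\ell\phi|+|\pi_\ell-\pi'_\ell|=O\big(\Delta+\Delta_0^{1/p}\big).$$

**Proof** Put $\omega=\Delta_0^{1/p}$. We may assume that $\omega$ is below a suitable inverse polynomial in $L,1/\kappa,1/\beta_0$, since otherwise the claim is trivial. Let $f_j,f_j'$ be the dual functions of the two problems, and set
$$V(\ell,j)=P_\ell f'_j,\qquad V'(\ell,j)=P'_\ell f_j.$$
The rows of both matrices sum to one. We will show that $V$ is nearly the identity.

*The classes have nearly the same span.* The function $\tilde\phi=\phi-\sum_j(P'_j\phi)f'_j$ has mean zero under every $P'_k$. By (1), every moment of $\mathcal D'$ with an argument $\tilde\phi$ vanishes. Hence $\Gamma_s(\tilde\phi)=O(\Delta)$ for all $s$, and Lemma 4.2(a) gives
$$P_\ell\phi=\sum_jV(\ell,j)P'_j\phi+O(\Delta).\tag{4}$$
If $\phi$ is a test function of $h_0$, the error is $O(\Delta_0)$. Exchanging the two problems and taking $\phi=\kappa f'_j$, we obtain
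$$\sum_\ell V'(j,\ell)V(\ell,j)=1+O(\Delta_0).\tag{5}$$

*The entries of $V$ and $V'$ are at least $-O(\omega)$.* By symmetry we consider only $V$. Fix $\ell,j$ and a frequent set $s\ni\ell$ of $\mathcal D$. Its probability under $\mathcal D'$ differs by at most $\Delta_0$, so it is at least half as large.

If labels are exact and $j\notin s$, the moments of $\mathcal D'$ on $S=s$ with an argument $f'_j$ vanish. Lemma 4.2(b) then gives $|V(\ell,j)|=O(\Delta_0)$. In the first family this covers all $j\ne\ell$, and the row sums control the diagonal.

Otherwise, suppose $V(\ell,j)=-t<0$, and put $\phi=f'_j+t$. Then $P_\ell\phi=0$, so $M_{\mathcal D}(S=s;\phi,\dots,\phi)=0$. Under $\mathcal D'$, the factors in (1) are $\mathbb I(Y_i=j)+t$. Their product is at least $t^r$, and it is at least $t^{r-1}$ if $j\in s$. Thus $t^r=O(\Delta_0)$ in the third family, and $t^{r-1}=O(\Delta_0)$ in the remaining case of the second.

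*$V$ is nearly a permutation matrix.* Both matrices are now within $O(\omega)$ of row-stochastic matrices. By (5), each column $j$ of $V$ has an entry $V(\sigma(j),j)\ge1-O(\omega)$. These entries lie in different rows. So $\sigma$ is a permutation, and $V(\ell,j)=\mathbb I(\ell=\sigma(j))+O(\omega)$.

*The permutation is the identity.* The moment $M(j\in S;1-f'_j,\dots,1-f'_j)$ is zero under $\mathcal D'$. Under $\mathcal D$ it equals $a(j,\sigma(j))+O(\omega)$. Hence $a(j,\sigma(j))=O(\omega)<\beta_0$ for every $j$, and (2) forces $\sigma=\mathrm{id}$.

Now (4) gives the bound on $P_\ell\phi-P'_\ell\phi$. The mean of $f'_\ell$ on a random instance is $\pi'_\ell$ under $\mathcal D'$ and $\pi_\ell+O(\omega)$ under $\mathcal D$. These means differ by $O(\Delta_0)$, which completes the proof. ∎

**Proof of Theorem 4.1.** *Upper bound.* By multilinearity, it suffices to estimate the probabilities of the events
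$$\{S=s,\ h_1(X_1)=k_1,\ \dots,\ h_r(X_r)=k_r\}.$$
For each $k$, the sets $\{h=k\}$ have VC dimension at most a constant times $d_{\mathcal H}\log L$ (Ben-David et al., 1995). So for fixed $s,k_1,\dots,k_r$ these events have VC dimension $O(d_{\mathcal H})$. By uniform convergence (Anthony & Bartlett, 1999, Chapter 4), $m$ bags estimate all moments of test functions within $O\big(\sqrt{(d_{\mathcal H}+\log(2/\delta))/m}\big)$. For the test functions of one fixed hypothesis, the bound is $O\big(\sqrt{\log(2/\delta)/m}\big)$.

Using half of the bags, choose any problem in the family whose moments fit the data within the first bound. One exists, since $\mathcal D$ fits. Let $\bar h\in\mathcal H$ be a $\kappa$-witness for it. By Lemma 4.3, for $C$ large enough, the confusion matrices of $\bar h$ under this problem and under $\mathcal D$ differ by at most $\kappa/2$ in norm. So $\bar h$ is a $\kappa/2$-witness for $\mathcal D$.

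Using the other half, choose a problem $\mathcal D'$ that meets the label conditions of the family, has $\bar h$ as a $\kappa/2$-witness, and fits the data within both bounds, the second for $\bar h$. Again $\mathcal D$ qualifies. Lemma 4.3 with $h_0=h_0'=\bar h$ gives
$$\sup_{h\in\mathcal H}|Err_{\mathcal D}(h)-Err_{\mathcal D'}(h)|=O\left(\sqrt{\frac{d_{\mathcal H}+\log(2/\delta)}m}+\Big(\frac{\log(2/\delta)}m\Big)^{\frac1{2p}}\right).$$
For $m$ as in (3), this is at most $\epsilon/4$. Return an $\epsilon/2$-minimizer of $Err_{\mathcal D'}$.

*Lower bound for $p=1$.* Supervised agnostic learning on $d_{\mathcal H}-2$ points needs $\Omega((d_{\mathcal H}+\log(1/\delta))/\epsilon^2)$ examples (Anthony & Bartlett, 1999, Chapter 5). Give such a task total mass $1/2$, and add two points of mass $1/4$, labeled 1 and 2. Form a bag by drawing one label and $r$ instances of that class.

Labels are exact, and $\alpha\ge1/4$. The classifier that predicts 1 only on the first added point is a $1/5$-witness. With probability $1-\delta$, we can simulate $m$ bags from $O(m+\log(1/\delta))$ labeled examples. So the supervised bound holds for the first family, and hence for the other two.

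*Lower bound for $p\ge2$.* Here $p\in\{r-1,r\}$. Use two points $0$ and $1$, put $\theta=20\epsilon$, and let $P_1(1)=(3+\theta)/4$ and $P_2(1)=1/4$. In $\mathcal D$ labels are exact. With probability $r/(4p)$, a bag has $p$ labels 1 followed by $r-p$ labels 2. Otherwise all its labels are 2.

In $\mathcal D'$, let $P_2'=P_2$ and $P'_1=(P_1-\theta P_2)/(1-\theta)$. In bags of the first kind, keep $S$, but change each of the first $p$ labels to 2 independently with probability $\theta$, conditioned on not changing all of them. Listed labels remain present, and for $p=r-1$ they remain exact. Both problems have $\beta\ge1/4$. For small $\theta$, the classifier that predicts 1 only at the point $1$ is a $1/5$-witness for both.

The distributions $Q,Q'$ of these $p$ instances in the two problems satisfy
$$Q=P_1^{\otimes p}=(1-\theta^p)Q'+\theta^pP_2^{\otimes p}.$$
Since $P_2\le4P_1$, we have $\chi^2(Q'\,\|\,Q)=O(\theta^{2p})$. Telling the problems apart with confidence $1-\delta$ therefore takes $\Omega(\log(1/\delta)/\theta^{2p})$ bags.

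At the point $1$, labels 1 and 2 have joint masses $(3+\theta)/16$ and $3/16$ under $\mathcal D$. Under $\mathcal D'$ we have $\pi'_1=(1-\theta)/(4(1-\theta^p))$, and the masses are $3/16+O(\theta^2)$ and $(3+\theta)/16+O(\theta^2)$. Both gaps exceed $\epsilon$, so an $\epsilon$-optimal classifier tells the problems apart. ∎

### 4.2. Efficient estimation from a given witness

The learner of Theorem 4.1 is not efficient. Under the condition of Liu and Dietterich, however, one weak classifier is enough to run any SQ algorithm for labeled data on bags.

**Theorem 4.4** *Fix $r$. Suppose labels are exact, $\alpha\ge\beta_0$, and a $\kappa$-witness $h_0$ is given. For any $\chi:\mathcal X\times\mathcal Y\to[-1,1]$, the labeled mean $\sum_\ell\pi_\ell P_\ell\chi(\cdot,\ell)$ can be estimated within $\tau$, with probability $1-\delta$, from $O(\tau^{-2}\log(2/\delta))$ bags. Apart from evaluations of $h_0$ and $\chi$, this takes polynomial time.*

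**Proof** Let $e_k=\mathbb I(h_0=k)$. Estimate within $\xi$ all moments on events $S=s$ whose arguments are among the $e_k$, except that one argument may be some $\chi(\cdot,\ell)$. There are polynomially many.

By linear programming, find functions $\hat f_j=g_j\circ h_0$ with $|g_j|\le1/\kappa$ and $\sum_j g_j=1$ subject to the following constraints. Whenever $j\notin s$, every estimated moment on $S=s$ with one argument $\hat f_j$ and the others among the $e_k$ is at most $L\xi/\kappa$ in absolute value. The dual functions are feasible.

For any solution, Lemma 4.2(b) gives $P_\ell\hat f_j=O(\xi)$ for $\ell\ne j$, and hence $P_\ell\hat f_\ell=1+O(\xi)$. In particular, the empirical mean of $\hat f_\ell$ over all instances is $\pi_\ell+O(\xi)$.

For $\phi=\chi(\cdot,\ell)$, a second linear program finds $c\in[-1,1]^L$ minimizing the largest absolute estimated moment with one argument $\phi-\sum_jc_j\hat f_j$ and the others among the $e_k$. By (1), the choice $c_j=P_j\phi$ achieves $O(\xi)$. Lemma 4.2(a) then shows that the minimizer has $c_\ell=P_\ell\phi+O(\xi)$. Combine these estimates, with $\xi$ equal to $\tau$ divided by a large enough polynomial in $L,1/\kappa,1/\beta_0$. ∎

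**Remark** Each coordinate of a bounded loss gradient is such a query. Gradient methods on the supervised risk can thus be run on bags, with overlapping classes and a singular mixing matrix.

## 5. The Dependence on the Bag Size

A *bag SQ algorithm* accesses the data through statistical queries to the distribution of the whole observation $(X,S)$. The algorithms of Theorems 3.3 and 4.4 are of this kind. In this model, the exponent of the running time must grow with $r$.

**Theorem 5.1** *Fix $r$ and let $n\to\infty$. In each of the following realizable settings, a bag SQ algorithm that reaches error $1/10$ with probability $1/2$ needs $e^{\Omega(\sqrt n)}$ queries or tolerance $O_r(n^{-k/8})$.*

*(a) Linear classifiers in $\mathbb R^n$ with $L=2$, omitted labels and $\alpha\ge2^{-r}$, where $k=r-1$.*

*(b) A family on $O(n)$-bit instances with a polynomial-time pair learner, $L=4$, exact labels and $\alpha\ge1/4$, where $k=r-1$.*

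*(c) For $r$ large enough, linear classifiers in $\mathbb R^{2n}$ with $L\le r$, exact labels and $\alpha\ge1/r$, where $k=\Omega(\sqrt{r/\log r})$.*

*In (b), if each query sees only one instance together with $S$, the algorithm needs $e^{\Omega(\sqrt n)}$ queries or tolerance $e^{-\Omega(\sqrt n)}$.*

We use the following form of the correlation argument of Feldman et al. (2017).

**Lemma 5.2** *Suppose that in $N$ problems the observations have densities $G_w\le K$ with respect to a common distribution $\mathcal D_0$, and $|E_0[G_wG_{w'}]-1|\le\gamma$ for $w\ne w'$. Suppose no classifier has error at most $1/10$ on two of the problems. An algorithm with tolerance $\tau\ge\sqrt{2\gamma}$ that reaches this error on each problem with probability $1/2$ makes at least $(N/2-1)\tau^2/(4K)$ queries.*

**Proof** Answer each query by its mean under $\mathcal D_0$ whenever this is valid. Suppose the true mean is larger by more than $\tau$ for $N_1$ problems. Applying the Cauchy–Schwarz inequality to the sum of their functions $G_w-1$ gives $N_1^2\tau^2\le N_1K+N_1^2\gamma$. So $N_1\le2K/\tau^2$, and the same holds for the other sign.

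Fix the coins of an algorithm with $q$ queries. It produces the same output on all but $4qK/\tau^2$ problems, and this output is accurate for at most one. Averaging over the coins gives $N/2\le4qK/\tau^2+1$. ∎

**Proof of Theorem 5.1.** For (a) and (b), take $n$ even. A random choice gives $N=e^{\Omega(\sqrt n)}$ vectors $w\in\{\pm1\}^n$ with coordinate sum zero and pairwise $|\langle w,w'\rangle|\le n^{3/4}$. Each class distribution is uniform on its class. Under $\mathcal D_0$, the instances are i.i.d. uniform and independent of $S$. In both constructions, two targets disagree on mass at least $1/2-o(1)$.

(a) The instances are the standard basis vectors, and the $i$th has label $w_i$. Let $r'\in\{r-1,r\}$ be odd. Draw a uniform sign $c$, set $S=\{c\}$, and draw $Y$ uniformly subject to $Y_1\cdots Y_{r'}=c$. Since $r'$ is odd, label $c$ is present, and $\alpha=2^{-r}$. On a bag with indices $i_1,\dots,i_r$, the density is
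$$G_w=1+c\prod_{t\le r'}w_{i_t}.$$
Thus $E_0[G_wG_{w'}]-1=(\langle w,w'\rangle/n)^{r'}$, and Lemma 5.2 applies with $\gamma=n^{-(r-1)/4}$.

(b) An instance is a pair $(i,v)\in\{1,\dots,n\}\times\{\pm1\}^n$. Its label is $(\chi_w(v),\,w_i\chi_w(v))$, where $\chi_w(v)=\prod_{j:w_j=-1}v_j$. The distribution of $i$ in any one class reveals $w$ through $n$ queries of tolerance $1/(2n)$. This gives a pair learner.

Draw $e\in\{1,2\}$ and a sign $c$ uniformly. Let $S$ consist of the two labels whose $e$th coordinate is $c$. These two labels correspond to the two values of $w_i$. Let $r'\in\{r-1,r\}$ be even, and draw the $r$ values uniformly subject to the first $r'$ having product $-1$. Both labels are then present, and $\alpha\ge1/4$. The density is
$$G_w=\Big(1-\prod_{t\le r'}w_{i_t}\Big)\prod_{t\le r}\Big(1+c\,w_{i_t}^{\,e-1}\chi_w(v_t)\Big).$$
Distinct nonconstant parities are orthogonal and have mean zero. Averaging first over the $v_t$ therefore gives $E_0[G_wG_{w'}]-1=(\langle w,w'\rangle/n)^{r'}$ again.

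A single instance together with $S$ has density $1+c\,w_i^{\,e-1}\chi_w(v)$. For these densities $\gamma=0$, which proves the last assertion of the theorem.

(c) Let $L=k(k+1)$, and identify the labels with $\mathbb Z_L$. Take $e^{\Omega(\sqrt n)}$ unit vectors $w\in\mathbb C^n$ with pairwise $|\langle w,w'\rangle|\le n^{-1/4}$. The label of $x\in\mathbb C^n$ is the $j$ for which $2\pi j/L$ is nearest to the argument of $\langle w,x\rangle$. This is a linear classifier on $\mathbb R^{2n}$. Each class distribution is the standard Gaussian conditioned on that class. Under $\mathcal D_0$, the instances are i.i.d. Gaussian and independent of $S$.

Let $S$ be uniform among the $2k+1$ cosets of the subgroups of orders $k$ and $k+1$. The two cosets through a label meet only in that label. So $\alpha\ge1/(2k+1)$, provided that the labels are exact.

We need a distribution on $S^r$ under which every label of $S$ occurs and any $k$ coordinates are independent and uniform. Suppose there is none. By convex separation, some real function $g$ of degree at most $k$ on $S^r$ has uniform mean zero and is negative on every sequence that contains all of $S$. Here degree at most $k$ means a sum of functions of $k$ coordinates each.

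A nonconstant function of this degree exceeds its mean with probability at least $(15|S|)^{-k}$ (O'Donnell, 2014, Theorem 10.23). But a uniform sequence misses a label with probability at most $|S|e^{-r/|S|}$. This is a contradiction once $r$ exceeds a constant times $k^2\log k$. So we can take $k=\Omega(\sqrt{r/\log r})$, with $k\geq2$ and $L\le r$, and draw $Y$ from such a distribution.

Given $S$, the density $G_w\le L^r$ depends only on the projections $z_t=\langle w,X_t\rangle$. Any $k$ of them are independent. Each has the Gaussian modulus and an independent argument whose distribution is invariant under rotation by $2\pi/|S|$. Hence every monomial of degree less than $k$ in the $z_t$ and $\bar z_t$ has its Gaussian mean. So $G_w-1$ has no Hermite components of degree below $k$, and
$$|E_0[G_wG_{w'}]-1|\le|\langle w,w'\rangle|^kL^r\le n^{-k/4}L^r.$$
The marginal of an instance is Gaussian, and two targets disagree on mass $1-1/L-o(1)$. Lemma 5.2 now applies.

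The bound also holds for finite-precision inputs. Truncate and round each coordinate to $O(n)$ bits, and condition each class on the label being unchanged. This conditioning changes query values by only $2^{-\Omega(n)}$. ∎

**Remark** Parts (a) and (b) show that the exponents in Corollary 3.6 and Theorem 3.3 are optimal for SQ algorithms, up to constant factors. Part (c) rules out SQ algorithms polynomial in both $n$ and $r$ for linear classifiers in the original setting of Liu and Dietterich. By Theorem 3.3, family (b) is efficiently learnable from bags of two instances, yet it becomes SQ-hard when those bags are split.

## 6. Conclusion and Future Work

We studied when bags of conditionally independent instances can replace labeled data. In the realizable case, bags of bounded size preserve efficient SQ learnability whenever every label is sometimes listed and no cycle of labels always co-occurs. This holds even if annotators omit labels. In the agnostic case, under the invertible confusion condition, bags allow a learner to match the best hypothesis at one of three optimal rates. Both results rest on the presence of the listed labels, which the superset error does not use.

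Several questions remain. Our results do not cover label sets that list absent labels. Our computational lower bounds apply only to SQ algorithms. For linear classifiers with exact labels, the optimal SQ exponent lies between order $\sqrt{r/\log r}$ and order $r$, and we have not determined it.
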